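# The Critical Temperature of Entropy-Regularized Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization makes a finite mean field game solvable once the temperature is high enough for its fixed point operator to contract. We determine how far the temperature can actually be lowered. Consider games with $H$ transitions, population-independent dynamics and rewards that are $L$-Lipschitz in total variation. Contractivity and uniqueness can fail as soon as the temperature drops below $LH/2$. We show that the computational threshold is nevertheless exactly $LH/3$. Above it, regularized fictitious play converges to the set of equilibria in every game, and for smooth rewards an equilibrium can be computed to accuracy $\varepsilon$ in time polynomial in the size of the game and $\log(1/\varepsilon)$. Below it, fictitious play can fail for all step sizes and the same computational problem is PPAD-hard, already with four states. The positive results follow from a sharp bound on the rate at which soft best responses expand two-dimensional areas.

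## 1 Introduction

Mean field games (MFG) replace a game among many similar agents by a fixed point problem between one agent and the population (Huang et al., 2006; Lasry and Lions, 2007). Without monotonicity or a potential, this problem remains hard (Yardim et al., 2024). A standard remedy is to penalize the relative entropy of the policy with a temperature $\eta$.

Cui and Koeppl (2021) proved that the regularized fixed point operator contracts for large $\eta$, and that its fixed points are approximate Nash equilibria for small $\eta$. These requirements conflict, which raises the question of the lowest temperature at which the regularized game can be solved. They also found experimentally that fictitious play combines well with regularization, and left the theory of this combination open. We answer both questions for Lipschitz games with population-independent dynamics.

**A motivating example.** Let every agent choose one of $k$ locations and stay there for $H$ steps. Suppose that location $s$ pays $(\eta/H)\log\nu(s)$ per step when the population is distributed as $\nu$. This reward cancels the entropy penalty, so the soft best response to $\nu$ is $\nu$ itself. A small change of the reward can then encode an arbitrary vector field of dimension $k-1$.

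Near the uniform distribution, the reward has slope $k\eta/H$. A Lipschitz budget $L$ therefore admits one-dimensional fixed point problems when $\eta<LH/2$, and two-dimensional ones when $\eta<LH/3$. The former can be solved by bisection, while the latter are PPAD-hard. Our main work is to show that no game, whatever its size and transition structure, becomes hard earlier than this example does.

**Our contribution.** We establish the following worst-case picture, whose thresholds do not depend on the number of states, the number of actions or the prior policy.

| Temperature | Equilibrium | Fictitious play | Computation for smooth rewards |
|---|---|---|---|
| $\eta>LH/2$ | unique | converges | polynomial time |
| $LH/3<\eta<LH/2$ | may be non-unique | converges to the equilibrium set | polynomial time |
| $\eta<LH/3$ | may be non-unique | may fail | PPAD-hard |

The first row is a contraction estimate. For the second, we construct a notion of area that averaged soft best responses contract whenever $\eta>LH/3$ (Theorem 1). This yields convergence of fictitious play (Theorem 2). We then give a polynomial-time algorithm for finding zeros of smooth area-contracting vector fields (Theorem 3). The third row shows that the constant $1/3$ cannot be improved in either result (Theorem 4).

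## 2 Finite mean field games

### 2.1 Mean field games

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, let $\mathcal T=\{0,\dots,H\}$ with $H\ge1$, and fix an initial distribution $\mu_0$. A mean field is an element $\mu=(\mu_1,\dots,\mu_H)$ of $\mathcal M=\mathcal P(\mathcal S)^H$. We put $n=H|\mathcal S|$ and
$$d_{\mathcal M}(\mu,\mu')=\max_t d_{TV}(\mu_t,\mu_t'),\qquad d_{TV}(\nu,\nu')=\tfrac12\|\nu-\nu'\|_1 .$$
An agent follows a Markov policy $\pi_t(a\mid s)$, moves according to a kernel $p$ and collects rewards $r(S_t,A_t,\mu_t)$. We write $\Psi(\pi)\in\mathcal M$ for the laws of $S_1,\dots,S_H$ when all agents use $\pi$.

**Assumption 1.** The kernel $p(s'\mid s,a)$ does not depend on the mean field, and $|r(s,a,\nu)-r(s,a,\nu')|\le L\,d_{TV}(\nu,\nu')$ for all $s,a,\nu,\nu'$.

Population-independent dynamics are also the usual setting of the convergence theory for monotone games. Proposition 2 shows what happens without this restriction.

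### 2.2 Relative entropy mean field games

Fix a temperature $\eta>0$ and a positive prior policy $q$. Against a mean field $\mu$, the agent maximizes
$$\tilde J^\mu(\pi)=\mathbb E\Big[\sum_{t=0}^{H} r(S_t,A_t,\mu_t)-\eta\log\frac{\pi_t(A_t\mid S_t)}{q_t(A_t\mid S_t)}\Big].$$
In units of $\eta$, the soft Bellman recursion reads $V_{H+1}=0$ and
$$Q_t(s,a)=\frac{r(s,a,\mu_t)}{\eta}+\sum_{s'}p(s'\mid s,a)V_{t+1}(s'),\qquad V_t(s)=\log\sum_a q_t(a\mid s)e^{Q_t(s,a)}. \tag{1}$$
The optimal policy $\Phi(\mu)$ is $\pi_t(a\mid s)=q_t(a\mid s)e^{Q_t(s,a)-V_t(s)}$. Let $\Gamma=\Psi\circ\Phi$, which is the operator $\tilde\Gamma_\eta$ of Cui and Koeppl (2021).

**Definition 1.** An $\eta$-relative entropy mean field equilibrium ($\eta$-RelEnt MFE) is a fixed point of $\Gamma$. A mean field $\mu\in\mathcal M$ is an $\varepsilon$-approximate $\eta$-RelEnt MFE if $d_{\mathcal M}(\mu,\Gamma(\mu))\le\varepsilon$.

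Accuracy could equally be measured by the regularized exploitability $\Delta(\pi)=\max_{\pi'}\tilde J^{\Psi(\pi)}(\pi')-\tilde J^{\Psi(\pi)}(\pi)$. Under Assumption 1, an $\varepsilon$-approximate $\mu$ has $\Delta(\Phi(\mu))\le 2LH\varepsilon$. Conversely, $\Delta(\pi)/\eta$ is the relative entropy between the trajectory laws of $\pi$ and of its soft best response. By Pinsker's inequality, $\Psi(\pi)$ is therefore $\sqrt{\Delta(\pi)/(2\eta)}$-approximate.

For statements about running time we use the following input model.

**Assumption 2.** The rewards $r(s,a,\cdot)$ are defined on the hyperplane $E=\{\nu\in\mathbb R^{\mathcal S}:\sum_s\nu(s)=1\}$, satisfy the bound of Assumption 1 there, and have $B$-Lipschitz gradients. They are given by a procedure that evaluates them to any requested number of bits in polynomial time. The data $p,q,\mu_0,\eta,L,B$ are rational.

## 3 Fixed point iteration

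The strength of the interaction relative to the temperature is measured by
$$\kappa=\frac{LH}{2\eta}.$$

**Proposition 1.** *Under Assumption 1, $\|\Gamma(\mu)-\Gamma(\mu')\|_1\le\kappa\|\mu-\mu'\|_1$. In particular, $\Gamma$ is a contraction for $\eta>LH/2$.*

*Proof.* See Appendix B.1. ∎

### 3.1 Toy example

Let agents move from an initial state $0$ to one of two absorbing states $s=\pm1$. Take the uniform prior and $r(s,a,\nu)=\frac L2\,s\,m$, where $m=\nu(1)-\nu(-1)$. On mean fields that are constant in time, $\Gamma$ acts as $m\mapsto\tanh(\kappa m)$. For $\kappa>1$ there are three equilibria. With the sign of the reward reversed, fixed point iteration is instead attracted to a cycle of length two.

Hence no argument that implies uniqueness, such as contractivity in some other metric, can reach below $LH/2$.

## 4 The critical temperature

Define
$$\eta_c=\frac{LH}{3},\qquad \delta=1-\frac{\eta_c}{\eta}=1-\frac{2\kappa}{3}.$$

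### 4.1 Area contraction

Let $X\subset\mathbb R^n$ be the space of vectors $(v_1,\dots,v_H)$ whose blocks each sum to zero. We write $|\cdot|$ for the Euclidean norm on $X$ and on its exterior square $\wedge^2X$, and for the corresponding operator norms. A linear flow $\dot u=Au$ moves area elements according to
$$A^{[2]}(u\wedge u')=Au\wedge u'+u\wedge Au'.$$
Given a norm $\|\cdot\|_*$ on $\wedge^2X$, the largest growth rate of areas is the logarithmic norm
$$\lambda_*(A)=\lim_{h\downarrow0}\frac{\|I+hA^{[2]}\|_*-1}{h}.$$
It is sublinear in $A$ and satisfies $\lambda_*(A-I)=\lambda_*(A)-2$.

**Theorem 1.** *There is a norm on $\wedge^2X$, depending only on $H$ and $|\mathcal S|$, with $|\omega|\le\|\omega\|_*\le2n^2|\omega|$ and the following property. In every game satisfying Assumption 1,*
$$\lambda_*(D\Gamma(\mu))\le\tfrac43\kappa\qquad\text{for almost every }\mu.$$
*For $\eta>\eta_c$, the flow $\dot\mu=\Gamma(\mu)-\mu$ therefore contracts areas at rate $2\delta$.*

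*Proof.* See Appendix B.2. ∎

One direction can be expanded at rate $\kappa$, but two directions together only at rate $\frac43\kappa$. Since the norm is the same at every mean field, this bound can be integrated along trajectories.

### 4.2 Fictitious play

Consider the averaged iteration
$$\mu^{k+1}=(1-h_k)\mu^k+h_k\Gamma(\mu^k),\qquad h_k\in(0,1]. \tag{2}$$
For $h_k=1/(k+1)$ this is regularized fictitious play with averaged mean fields, one of the variants evaluated by Cui and Koeppl (2021).

**Theorem 2.** *Let Assumption 1 hold, let $\eta>\eta_c$, and put $K=\max(100,2n^2,1/\delta)$. Suppose that $\sum_kh_k=\infty$ and $h_k\le K^{-5}$ for $k\ge k_0$. Then, for every initial mean field,*
$$\sum_{k\ge k_0}h_k\,d_{\mathcal M}(\mu^k,\Gamma(\mu^k))^2\le K^7,$$
*and the distance from $\mu^k$ to the set of $\eta$-RelEnt MFE tends to zero.*

*Proof.* See Appendix B.3. ∎

No smoothness is needed. With the constant step size $K^{-5}$, an $\varepsilon$-approximate equilibrium appears within $O(K^{12}/\varepsilon^2)$ iterations.

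### 4.3 Polynomial-time computation

A contraction reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Below $LH/2$, the iteration (2) may instead creep along a curve of near-equilibria. Algorithm 1 in Appendix A detects such curves and either bisects on them or accelerates along them.

**Theorem 3.** *Under Assumptions 1 and 2, and for $\eta>\eta_c$, an $\varepsilon$-approximate $\eta$-RelEnt MFE can be computed deterministically in time polynomial in the input length, $H$, $1/\delta$, $B/\eta$ and $\log(1/\varepsilon)$.*

*Proof.* See Appendix B.4. ∎

### 4.4 General hardness

Both guarantees fail immediately below $\eta_c$.

**Theorem 4.** *Fix $\vartheta<1$. For every $H\ge1$, $L>0$, $\eta\le\vartheta\eta_c$ and every positive prior, the following hold among games with four states and three actions that satisfy Assumptions 1 and 2 with $B/\eta$ bounded in terms of $\vartheta$.*

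1. *Computing an $\varepsilon$-approximate $\eta$-RelEnt MFE, with $\varepsilon$ given in binary, is PPAD-hard.*
2. *With black-box access to the rewards, every deterministic algorithm needs $\varepsilon^{-\Omega(1)}$ evaluations in the worst case.*
3. *In some game the equilibrium is unique, and the iteration (2) stays bounded away from it for all step sizes and every other starting point of the form $\Psi(\pi)$.*

*Proof.* See Appendix B.5. ∎

Unless PPAD-complete problems are solvable in polynomial time, $\eta_c$ is thus the exact boundary of polynomial-time solvability. In the black-box model the boundary is unconditional.

If the dynamics depend on the population, no temperature polynomial in the horizon suffices.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, if the kernel may be a smooth $C$-Lipschitz function of the mean field, the problem is PPAD-hard with $9H+1$ states at every temperature $\eta\le c\,2^HL$.*

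*Proof.* See Appendix B.6. ∎

### 4.5 Prior descent

The prior descent method of Cui and Koeppl (2021) repeatedly replaces $q$ by the latest equilibrium policy. Their sufficient temperature grows with $(q_{\max}/q_{\min})^2$, so it deteriorates as the prior concentrates. The constants in Theorems 2 and 3 do not depend on $q$. Every inner problem of prior descent can therefore be solved at one fixed temperature $\eta>\eta_c$. We make no claim about the outer iteration.

## 5 Related work

Guarantees for regularized MFGs without further structure have largely relied on contraction (Anahtarci et al., 2020; Cui and Koeppl, 2021; Yan et al., 2026; Akbas et al., 2026). For static logit equilibria, Cianfanelli and Como (2023) prove global stability at high noise, and Wang (2026) obtains a sharp Euclidean contraction condition for affine rewards. These conditions imply uniqueness. Recent polynomial-time algorithms for nonexpansive maps (Fan and Kim, 2026) do not apply to $\Gamma$ below $LH/2$ either, as the toy example shows.

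Other convergence results assume monotonicity (Perrin et al., 2020; Isobe et al., 2024) or a potential (Cardaliaguet and Hadikhanloo, 2017). Cycles of logit dynamics with three strategies are well known (Hommes and Ochea, 2012), and part 3 of Theorem 4 is an instance of that phenomenon. Yardim et al. (2024) prove PPAD-completeness for unregularized finite-horizon MFGs. They also amplify deviations through population-dependent dynamics, an idea we reuse in Proposition 2.

That area contraction forces convergence goes back to Bendixson's criterion, and in higher dimensions to Smith (1986) and Li and Muldowney (1995). The closest application to games is by Ghosh (2026). He uses area contraction to obtain sharp interaction bounds for continuous-time best-response dynamics in concave games with scalar actions, including a threshold $3/n$ for local public goods with $n$ players. Lemma B.3 is a quantitative form of the Stokes argument in this line of work.

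The number $4/3$ is the maximal projection constant of a real normed plane. This was conjectured by Grünbaum (1960) and proved by Chalmers and Lewicki (2010), with a short proof by Deręgowska and Lewandowska (2022) building on Bukh and Cox (2020). The quartic majorant of $|\cos\theta|$ in Lemma B.2 comes from this literature (see also König and Tomczak-Jaegermann, 1994; Sivashankar et al., 2026). Those results bound a trace in a Euclidean structure adapted to one distribution. Here the distribution changes along the trajectory, and Theorem 1 supplies a single norm that works for all distributions and all transition kernels.

## 6 Conclusion

For Lipschitz games with population-independent dynamics, tractability survives the loss of uniqueness and ends at $\eta_c=LH/3$. Regularized fictitious play converges all the way down to this temperature. To guarantee polynomial-time computation at lower temperatures, one must use more about the game than its Lipschitz constant and smoothness.

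Several questions remain. We do not treat the endpoint $\eta=\eta_c$, Boltzmann equilibria, or fictitious play with averaged policies. We do not know whether Theorem 3 holds for rewards that are merely Lipschitz. Finally, our polynomial bounds have large exponents, which we have not tried to optimize.

## A Algorithms

The algorithm finds an approximate zero of a vector field $g$ that is $K$-admissible (Definition B.1) and has a $K$-Lipschitz derivative. It is applied to $g=\Gamma-\mathrm{id}$. Its parameters are
$$\alpha=K^{-5},\qquad h=K^{-6},\qquad \rho=K^{-15},\qquad \theta=K^{-25}.$$

**Algorithm 1: Averaged iteration with bisection.** Set $x_0=0$. For $k=0,1,\dots$:

1. If $|g(x_k)|\ge\theta$, set $e_k=0$ and go to step 6. Otherwise call $x_k$ *slow*.
2. Use Lemma B.4 at $x_k$ to obtain unit vectors $u_k,v_k$ and a curve $y_k$ with $g(y_k(t))=\varphi_k(t)v_k$.
3. Evaluate $\varphi_k$ at $0$, at $\pm\rho$, and at $\langle u_k,y_j(0)-x_k\rangle$ for each earlier slow $x_j$ with $|x_j-x_k|\le\theta$.
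4. If a value has modulus at most $\varepsilon$, return the corresponding point of the curve. If two values have opposite signs, find such a point by bisection and return it.
5. Otherwise, replace $(u_k,v_k)$ by $(-u_k,-v_k)$ if necessary, so that all the values are positive. Set $e_k=\alpha(\theta-|g(x_k)|)v_k$.
6. Set $x_{k+1}=x_k+h\,(g(x_k)+e_k)$.

## B Proofs

If the rewards are given only on $\mathcal P(\mathcal S)$, we extend them to $E$ by $\min_{\nu'\in\mathcal P(\mathcal S)}\{r(s,a,\nu')+\frac L2\|\nu-\nu'\|_1\}$. This preserves the Lipschitz constant. Thus $\Gamma$ is always a locally Lipschitz map from $E^H$ into $\mathcal M$, and we prove Proposition 1 and Theorem 1 on all of $E^H$.

### B.1 Proof of Proposition 1

Call $\mu$ *regular* if every $r(s,a,\cdot)$ is differentiable at $\mu_1,\dots,\mu_H$. Almost every $\mu$ is regular, by Rademacher's theorem. We treat two real directions at once by extending $D\Gamma$ to $X_{\mathbb C}=X+\mathrm iX$. Coordinates are indexed by $j=(t,s)$, and we put
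$$Z(v)=\Big\{\sum_jb_jv_j:\ b_j\in[-1,1]\Big\}\subset\mathbb C .$$

**Lemma B.1.** *Let $\mu$ be regular and $v\in X_{\mathbb C}$. On the trajectories of $\Phi(\mu)$ there are complex random variables $R\in Z(v)$ and $\xi$ such that*
$$(D\Gamma(\mu)v)_{t,s}=\frac\kappa H\,\mathbb E[\xi\,\mathbf 1_{\{S_t=s\}}],\qquad \mathbb E|\xi|^2=\mathbb E\operatorname{Re}(R\bar\xi).$$
*In particular, $\mathbb E|\xi|\le\|v\|_1$.*

*Proof.* By Assumption 1 and the Hahn–Banach theorem, the derivative of $r(s,a,\cdot)$ at $\mu_t$ is represented by a vector $\frac L2b_t(s,a)$ with $b_t(s,a)\in[-1,1]^{\mathcal S}$. Let
$$R=\sum_{t=1}^H\sum_{s'}b_t(S_t,A_t)_{s'}\,v_{t,s'}\in Z(v).$$
Differentiating (1) gives $\dot V_t(s)=\sum_a\pi_t(a\mid s)\dot Q_t(s,a)$. So $\dot Q_t$ and $\dot V_t$ are the expected sums of the remaining reward derivatives under $\pi=\Phi(\mu)$. With $\mathcal F_t$ the history up to $S_t$, it follows that
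$$\dot Q_t(S_t,A_t)-\dot V_t(S_t)=\frac{L}{2\eta}\big(\mathbb E[R\mid\mathcal F_t,A_t]-\mathbb E[R\mid\mathcal F_t]\big).$$
Let $\xi$ be the sum over $t\in\mathcal T$ of the terms in parentheses. As $p$ does not depend on $\mu$, the derivative of the log-probability of a trajectory is $\frac L{2\eta}\xi=\frac\kappa H\xi$. This proves the first identity.

The summands of $\xi$ are some of the mutually orthogonal martingale differences of $R$, which proves the second identity. Cauchy–Schwarz then gives $\mathbb E|\xi|^2\le\mathbb E|R|^2\le\|v\|_1^2$. ∎

Summing over $t$ and $s$ yields $\|D\Gamma(\mu)v\|_1\le\kappa\,\mathbb E|\xi|\le\kappa\|v\|_1$ almost everywhere. This proves Proposition 1. ∎

### B.2 Proof of Theorem 1

Fix $\tau=2/45$. For $z\ne0$ let $\zeta(z)=(z/|z|)^2$. For $v\in\mathbb C^n$ and $|c|\le1$, define
$$C_k(v)=\sum_j|v_j|\,\zeta(v_j)^k,\qquad N(v)=\sqrt{C_0(v)^2+\tau|C_2(v)|^2},\qquad n_c(z)=|z|\big(1+\tau\operatorname{Re}(\bar c\,\zeta(z)^2)\big),$$
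where a zero argument contributes zero.

In polar coordinates, $n_c=|z|F(\arg z)$ with $F+F''\ge1-15\tau>0$. Hence $n_c$ is convex and positively homogeneous. By Cauchy–Schwarz,
$$N(v)=\max_{|c|\le1}\frac{\sum_jn_c(v_j)}{\sqrt{1+\tau|c|^2}}, \tag{3}$$
and the maximum is attained at $c=C_2/C_0$.

The group $SL_2(\mathbb R)$ acts on $\mathbb C=\mathbb R^2$, and coordinatewise on $X_{\mathbb C}$. This action preserves $\omega(v)=\operatorname{Re}v\wedge\operatorname{Im}v$. Call $v$ *balanced* if it minimizes $N$ on its orbit. If $\omega(v)\neq0$, then $N(Mv)\to\infty$ as $|M|\to\infty$, so the orbit contains a balanced vector.

**Lemma B.2.** *Let $v$ be balanced with $C_0(v)=1$. Put $c=C_2(v)$ and $\ell(z)=\sum_j|\operatorname{Re}(v_j\bar z)|$. Then*
$$n_c(z)+\tfrac32\ell(z)\le2N(v)|z|\qquad\text{for all }z\in\mathbb C.$$

*Proof.* The statement is homogeneous in $z$ and invariant under a common rotation of $v$ and $z$, so let $z=1$. Write $\langle\cdot\rangle$ for the average over $j$ with weights $|v_j|$. Put $\zeta=\zeta(v_j)$, $x=|\operatorname{Re}v_j|/|v_j|$ and $c_k=\langle\zeta^k\rangle$. Then $c=c_2$ and $\ell(1)=\langle x\rangle$.

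*Stationarity.* For small $\chi\in\mathbb C$, the map $z\mapsto(z+\chi\bar z)/\sqrt{1-|\chi|^2}$ lies in $SL_2(\mathbb R)$. To first order it changes $C_k$ by $(k+\frac12)\chi c_{k-1}+(\frac12-k)\bar\chi c_{k+1}$. It therefore changes $N^2/2$ by
$$\operatorname{Re}\Big(\bar\chi\big[c_1+\tfrac52\tau c\,\bar c_1-\tfrac32\tau\bar c\,c_3\big]\Big).$$
Since $v$ is balanced, the bracket vanishes. Thus
$$c_1=\frac{\bar c\,c_3}{15}-\frac{c\,\bar c_1}{9},\qquad\text{and so}\qquad |c_1|\le\frac3{40}|c|. \tag{4}$$

*A quartic majorant.* From $\operatorname{Re}\zeta=2x^2-1$ and $\operatorname{Re}\zeta^2=8x^4-8x^2+1$ we get
$$U:=24+14\operatorname{Re}\zeta-2\operatorname{Re}\zeta^2-36x=4(1-x)(2x-1)^2(x+2)\ge0 .$$
Averaging gives $\frac32\ell(1)=1+\frac7{12}\operatorname{Re}c_1-\frac1{12}\operatorname{Re}c-\frac1{24}\langle U\rangle$. We add $n_c(1)=1+\tau\operatorname{Re}c$, use $\tau-\frac1{12}=-\frac7{180}$, and substitute (4):
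$$n_c(1)+\tfrac32\ell(1)-2=\tfrac7{180}\operatorname{Re}\big(\bar c\,(c_3-1)\big)-\tfrac7{108}\operatorname{Re}(c\,\bar c_1)-\tfrac1{24}\langle U\rangle. \tag{5}$$

*The slack controls $c_3-1$.* Pointwise,
$$|\zeta^3-1|^2=4(1-x^2)(4x^2-1)^2=\frac{1+x}{2+x}\,(2x+1)^2\,U\le\tfrac23(2x+1)^2U .$$
By (4), $\langle x^2\rangle=\frac12(1+\operatorname{Re}c_1)\le\frac{43}{80}<\frac9{16}$, and hence $\langle(2x+1)^2\rangle\le\frac{25}4$. Cauchy–Schwarz gives $|c_3-1|^2\le\frac{25}6\langle U\rangle$.

With $D=|c_3-1|$, the right-hand side of (5) is therefore at most
$$\tfrac7{180}|c|D-\tfrac1{100}D^2+\tfrac7{1440}|c|^2\le\Big(\tfrac{49}{1296}+\tfrac7{1440}\Big)|c|^2\le0.043\,|c|^2 .$$
Finally, $(1+0.0215|c|^2)^2\le1+\tau|c|^2=N(v)^2$ for $|c|\le1$. Thus $2+0.043|c|^2\le2N(v)$. ∎

Now let $\mu$ be regular, $J=D\Gamma(\mu)$, and $v\in X_{\mathbb C}$ balanced with $C_0(v)=1$. Take $R,\xi$ from Lemma B.1. Since $R\in Z(v)$, we have $\ell(\xi)\ge\operatorname{Re}(R\bar\xi)$, so $\mathbb E\,\ell(\xi)\ge\mathbb E|\xi|^2$. Lemma B.2 gives
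$$\mathbb E\,n_c(\xi)\le\mathbb E\big[2N(v)|\xi|-\tfrac32|\xi|^2\big]\le\tfrac23N(v)^2. \tag{6}$$

For $h>0$ and every $|c'|\le1$, sublinearity of $n_{c'}$ and Lemma B.1 yield
$$\sum_jn_{c'}\big(v_j+h(Jv)_j\big)\le\sum_jn_{c'}(v_j)+h\kappa\,\mathbb E\,n_{c'}(\xi).$$
Put $D_k=\mathbb E[|\xi|\zeta(\xi)^k]$, so that $|D_k|\le1$. By (3), Cauchy–Schwarz and (6),
$$\begin{aligned}N(v+hJv)^2&\le(1+h\kappa D_0)^2+\tau|c+h\kappa D_2|^2\\&\le N(v)^2+2h\kappa\,\mathbb E\,n_c(\xi)+2h^2\kappa^2\\&\le\big(1+\tfrac43\kappa h+2\kappa^2h^2\big)N(v)^2 .\end{aligned} \tag{7}$$
By homogeneity, the resulting inequality holds for every balanced $v$.

Define
$$\|\omega\|_*=\inf\Big\{\sum_lN(v^l)^2:\ \omega=\sum_l\omega(v^l),\ v^l\in X_{\mathbb C}\Big\}.$$
This is subadditive and absolutely homogeneous, and $\|\omega\|_*\ge|\omega|$ because $|\omega(v)|\le C_0(v)^2$. For orthonormal $u,u'\in X$ we have $N(u+\mathrm iu')^2\le2(1+\tau)n$. The coefficients of $\omega$ in an orthonormal basis have absolute sum at most $n|\omega|/\sqrt2$, so $\|\omega\|_*\le2n^2|\omega|$.

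In the infimum, every $v^l$ may be taken balanced. Thus (7) bounds the operator norm of $\wedge^2(I+hJ)$ by $1+\frac43\kappa h+2\kappa^2h^2$. Since $\wedge^2(I+hJ)=I+hJ^{[2]}+O(h^2)$, we obtain $\lambda_*(J)\le\frac43\kappa$ and $\lambda_*(J-I)\le-2\delta$. ∎

### B.3 Proof of Theorem 2

**Definition B.1.** Let $X$ be a Euclidean space of dimension $d$ and let $K\ge\max(100,d)$. A field $g:X\to X$ is *$K$-admissible* if

- $g$ is $K$-Lipschitz and $|x+g(x)|\le K$ for all $x$, and
- $\lambda_*(Dg)\le-1/K$ almost everywhere, for some norm with $|\omega|\le\|\omega\|_*\le K|\omega|$.

**Lemma B.3.** *Let $g$ be $K$-admissible. Let $x_{k+1}=x_k+h_kw_k$, with $h_k>0$ for $0\le k<m$, be a polygon in the ball $|x|\le K$. If $|g(x)-w_k|\le|w_k|/(5K^3)$ for all $x$ on the $k$-th edge and all $k$, then $\sum_kh_k|w_k|^2\le K^6$.*

*Proof.* We first show that every closed polygon $\gamma$ satisfies
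$$\oint_\gamma\langle g,dx\rangle\le2K^3\oint_\gamma|g\wedge dx|. \tag{8}$$
Convolution with an even mollifier preserves admissibility, since $\lambda_*$ is convex. We may therefore assume that $g$ is smooth.

Let $F_t$ be the flow of $g$. The bivector $DF_tu\wedge DF_tu'$ solves $\dot\omega=Dg^{[2]}\omega$, so
$$|DF_tu\wedge DF_tu'|\le Ke^{-t/K}|u\wedge u'|.$$
The one-form $\Omega=\langle g,dx\rangle$ satisfies $|d\Omega(u,u')|\le2K|u\wedge u'|$.

Consider the surface swept out by $F_t(\gamma)$ for $0\le t\le t_1$. Since $\partial_tF_t(x)=DF_t(x)g(x)$, its area is at most $K^2\oint_\gamma|g\wedge dx|$. Close its far end with the image under $F_{t_1}$ of a cone spanning $\gamma$. The area of this cap tends to zero as $t_1\to\infty$. Stokes' theorem gives (8).

Now close the given polygon by the segment from $x_m$ to $x_0$. On the ball we have $|g|\le2K$, so this segment contributes at most $4K^2$ in absolute value to either integral. On the $k$-th edge,
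$$\int\langle g,dx\rangle\ge\Big(1-\frac1{5K^3}\Big)h_k|w_k|^2,\qquad\int|g\wedge dx|\le\frac{h_k|w_k|^2}{5K^3}.$$
Hence (8) gives $\frac12\sum_kh_k|w_k|^2\le4K^2(1+2K^3)$, and the claim follows. ∎

Identify $E^H$ with $X$ by placing the origin at the uniform mean field. By Proposition 1 and Theorem 1, $g=\Gamma-\mathrm{id}$ is $K$-admissible for the $K$ of Theorem 2.

Apply Lemma B.3 from step $k_0$ on, with $w_k=g(\mu^k)$. Its hypothesis holds because $Kh_k\le K^{-4}$. We obtain $\sum_{k\ge k_0}h_k|w_k|^2\le K^6$. The stated bound follows from $d_{\mathcal M}(\mu,\mu')^2\le n|\mu-\mu'|^2$.

Moreover, $|w_{k+1}-w_k|\le2K^2h_k$. If $|w_k|\ge2a>0$, the norm therefore remains at least $a$ over steps of total size at least $a/(2K^2)$. These steps contribute at least $a^3/(2K^2)$ to the tail of a convergent series, which is impossible for large $k$. So $w_k\to0$, and by compactness $\mu^k$ approaches the set of fixed points. ∎

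### B.4 Proof of Theorem 3

We first check smoothness. Vary the table $r(s,a,\mu_t)/\eta$ in (1) along a line whose direction has sup norm one, and let $T=H+1$. Then $|\dot Q_t|,|\dot V_t|\le T$. The identity $\ddot V_t=\mathbb E_\pi\ddot Q_t+\operatorname{Var}_\pi\dot Q_t$ gives $|\ddot Q_t|,|\ddot V_t|\le T^3$. The first two derivatives of the trajectory law thus have $\ell_1$ norm at most $6T^4$, for every prior.

Since $L/\eta<3$, we can choose $K$ polynomial in $n$, $1/\delta$ and $B/\eta$ such that $g=\Gamma-\mathrm{id}$ is $K$-admissible and $Dg$ is $K$-Lipschitz. If $|g(y)|\le\varepsilon$, then $\mu=\Gamma(y)\in\mathcal M$ has $|g(\mu)|\le(K+1)\varepsilon$. After rescaling $\varepsilon$, it remains to show that Algorithm 1 runs in polynomial time for any such field $g$.

The next lemma is a quantitative Lyapunov–Schmidt reduction. Area contraction ensures that only one scalar equation is left.

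**Lemma B.4.** *Let $|g(x)|\le2\theta$ and let $A$ be a matrix with $|A-Dg(x)|\le\theta$. Let $\sigma$ be its smallest singular value, with unit vectors $u,v$ such that $Au=\sigma v$ and $A^\top v=\sigma u$. Put $P=I-vv^\top$ and $W(y)=Pg(y)+\langle u,y-x\rangle v$.*

*(a) All other singular values of $A$ are at least $1/(3K^2)$.*

*(b) On the ball of radius $K^{-4}$ around $x$, we have $|y-y'|\le6K^2|W(y)-W(y')|$.*

*(c) For $|t|\le\rho$, this ball contains a unique $y(t)$ with $W(y(t))=tv$, and it is the fixed point of an explicit $\frac12$-contraction. We have $g(y(t))=\varphi(t)v$ for a $6K^3$-Lipschitz function $\varphi$, and*
$$|y(t)-x|\le6K^2(2\theta+|t|),\qquad|\varphi(t)-\langle v,g(x)\rangle-\sigma t|\le20K^5(2\theta+|t|)^2. \tag{9}$$

*Proof.* By continuity, $\lambda_*(Dg(x))\le-1/K$. The triangle inequality then gives $\|Dg(x)^{[2]}\omega\|_*\ge\|\omega\|_*/K$, and so $|Dg(x)^{[2]}\omega|\ge|\omega|/K^2$. Apply this to the wedge of the right singular vectors for the two smallest singular values of $Dg(x)$. The larger of the two values is at least $1/(2K^2)$, which proves (a).

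The matrix $\hat A=PA+vu^\top$ therefore has $|\hat A^{-1}|\le3K^2$. On the ball, $|DW-\hat A|\le K^{-3}+\theta\le1/(6K^2)$. This proves (b) and shows that $y\mapsto y-\hat A^{-1}(W(y)-tv)$ is a $\frac12$-contraction. It moves $x$ by at most $3K^2(2\theta+|t|)$, so it preserves the ball and its fixed point obeys the first bound in (9).

The equation $W(y)=tv$ says that $Pg(y)=0$ and $\langle u,y-x\rangle=t$. The Lipschitz bound on $\varphi$ follows from (b). Finally, $\langle v,A(y-x)\rangle=\sigma t$, and the Taylor remainder is at most $\theta|y-x|+\frac K2|y-x|^2$. This gives the second bound in (9). ∎

Bisection takes $O(\log(K/\varepsilon))$ evaluations, so it suffices to bound the number of rounds. Suppose that rounds $0,\dots,m-1$ end without returning, and let $w_k=g(x_k)+e_k$. We show that the pushes $e_k$ nearly agree with a single field that is too flat to destroy area contraction.

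*Step 1: every slow point has $\sigma_k\le K^{-9}$.* Otherwise $\sigma_k\rho>K^{-24}>2\theta+20K^5(2\theta+\rho)^2$. By (9), $\varphi_k(\rho)$ and $\varphi_k(-\rho)$ would have opposite signs.

*Step 2: if $x_j,x_k$ are slow, $j<k$ and $|x_j-x_k|\le\theta$, then $|v_j-v_k|\le K^{-6}$.* By Step 1, $|A_k^\top v_j|\le K^{-9}+(K+2)\theta\le2K^{-9}$. Part (a) gives $|P_kv_j|\le6K^{-7}$. This proves the claim if $\langle v_j,v_k\rangle\ge0$.

Otherwise $\langle v_j,v_k\rangle\le-\frac12$. Let $y=y_j(0)$ and $t=\langle u_k,y-x_k\rangle$. By (9), $|t|\le|y-x_k|\le\rho$. We have
$$W_k(y)-W_k(y_k(t))=\varphi_j(0)P_kv_j,\qquad\varphi_j(0)>0.$$
Part (b) now gives
$$\varphi_k(t)\le\langle v_k,g(y)\rangle+K|y-y_k(t)|\le\varphi_j(0)\big(-\tfrac12+36K^{-4}\big)<0 .$$
But this value was tested in round $k$ and was positive, a contradiction.

*Step 3: $|w_k|\ge\alpha\theta/2$ in every round.* This is clear if $|g(x_k)|\ge2\alpha\theta$, since $|e_k|\le\alpha\theta$. Otherwise $x_k$ is slow, and $\varphi_k(0)>0$ together with (9) gives
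$$\langle v_k,w_k\rangle\ge\alpha\theta(1-2\alpha)-80K^5\theta^2\ge\alpha\theta/2 .$$

*Step 4: interpolation.* The amplitude $\alpha(\theta-|g|)_+$ is $\alpha K$-Lipschitz and at most $\alpha\theta$. Use Step 2 for slow pairs within distance $\theta$, and $|v_j-v_k|\le2$ for the other slow pairs. For all $j,k<m$, this gives
$$|e_j-e_k|\le2\alpha K|x_j-x_k|+\alpha\theta K^{-6}.$$
In an orthonormal basis, let the $l$-th coordinate of $e(x)$ be $\min_j\{e_{j,l}+2\alpha K|x-x_j|\}$, truncated to $[-\alpha\theta,\alpha\theta]$. Since $2\sqrt d\le K$, the field $e$ is $K^{-3}$-Lipschitz and bounded by one. By Step 3,
$$|e(x_k)-e_k|\le\sqrt d\,\alpha\theta K^{-6}\le K^{-5}|w_k| .$$
Furthermore, $\lambda_*(De)\le2K\cdot K^{-3}\le1/(2K)$. Hence $g+e$ is $2K$-admissible.

*Step 5: counting rounds.* Each $x_{k+1}$ is a convex combination of $x_k$ and $x_k+w_k$, so all iterates have norm at most $K+1$. On the $k$-th edge,
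$$|(g+e)(x)-w_k|\le(2Kh+K^{-5})|w_k|=3K^{-5}|w_k|\le\frac{|w_k|}{5(2K)^3}.$$
Lemma B.3, applied to $g+e$, yields $mh(\alpha\theta/2)^2\le(2K)^6$. Thus $m\le K^{74}$, regardless of $\varepsilon$.

*Finite precision.* A rational matrix $A$ is obtained by finite differences. Its singular vectors, and then $y(t)$ and $\varphi(t)$, can be approximated to any number of bits in polynomial time. Evaluating $\varphi(t)$ to within $\varepsilon/4$ either certifies $|\varphi(t)|\le\varepsilon$ or determines its sign.

We round $g(x_k)$, its norm, $e_k$ and $x_{k+1}$ to within $K^{-60}$. This changes the velocity $w_k$ by at most $K^{-50}$, which is absorbed by the slack in Steps 3 to 5 because $\alpha\theta=K^{-30}$. The comparisons with $\theta$ may also be approximate, since Lemma B.4 and Step 2 remain valid up to $2\theta$. Each round therefore takes polynomial time. ∎

### B.5 Proof of Theorem 4

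*The game.* Let $\mathcal S=\{0,1,2,3\}$, $\mathcal A=\{1,2,3\}$ and $\mu_0(0)=1$. Action $a$ leads from state $0$ to state $a$, and the other states are absorbing. Identify the plane of zero-sum vectors in $\mathbb R^3$ isometrically with $\mathbb C$. For $\nu\in E$, let $x(\nu)$ be the point of this plane with entries $\nu(s)+\frac13\nu(0)-\frac13$. This map is nonexpansive in $\ell_1$.

Fix a small $\beta>0$. Choose a smooth, efficiently computable cutoff $\psi:[0,\infty)\to[0,1]$ and $\varrho>0$ such that $\psi=1$ on $[0,4\varrho]$, $\psi=0$ on $[\beta,\infty)$ and $t|\psi'(t)|\le\beta$. A slowly decreasing function of $\log t$ will do.

Let $G:\mathbb C\to\mathbb C$ have a Lipschitz real derivative and satisfy $|G|\le3$. Take $0<\gamma\le\beta$ with $\gamma|DG|\le\beta$ and $\gamma\operatorname{Lip}(DG)\le1$. Set $r(0,a,\nu)=0$ and, for $s\neq0$,
$$f(x)=(1-\gamma)\psi(|x|)\,x+\gamma\varrho\,G(x/\varrho),\qquad r(s,a,\nu)=\frac\eta H\log\frac{\frac13+f_s(x(\nu))}{q_0(s\mid0)}.$$

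We have $|f|\le2\beta$ and $Df=(1-\gamma)\psi I+O(\beta)$. Every entry of a zero-sum vector is at most half its $\ell_1$ norm in modulus. So $r$ is Lipschitz in total variation with constant $(3\eta/H)(1+O(\beta))$. This is at most $L$ once $\beta$ is small in terms of $\vartheta$. Likewise, $B/\eta$ is bounded in terms of $\vartheta$.

By (1), the soft best response chooses $s$ with probability proportional to
$$\prod_{t=1}^H\Big(\tfrac13+f_s(x(\mu_t))\Big)^{1/H}.$$
Thus $\Gamma$ is $O(1)$-Lipschitz in $d_{\mathcal M}$. Its values, like every $\Psi(\pi)$, are constant in time and supported on $\{1,2,3\}$. On such mean fields it acts as $f$. If $\mu$ is an $\varepsilon$-approximate equilibrium, then $x=x(\Gamma(\mu)_1)$ therefore satisfies $|f(x)-x|=O(\varepsilon)$. Moreover,
$$|f(x)-x|\ge\gamma\varrho\ \ \text{ if }|x|\ge4\varrho,\qquad f(x)-x=\gamma\varrho\big(G(x/\varrho)-x/\varrho\big)\ \ \text{ if }|x|\le4\varrho. \tag{10}$$

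*Parts 1 and 2.* We reduce from the two-dimensional discrete Brouwer problem. A Boolean circuit assigns to each $z\in\{0,\dots,M\}^2$ a vector $b(z)\in\{(1,0),(0,1),(-1,-1)\}$ such that $z+b(z)$ stays in the grid. The task is to find a unit square whose corners carry all three vectors. With $M$ in binary, this is PPAD-hard (Chen and Deng, 2009). With black-box access, deterministic algorithms need $M^{\Omega(1)}$ queries (Hirsch et al., 1989; Crescenzi and Silvestri, 1998).

Interpolate $z\mapsto z+b(z)$ bilinearly, rescale to $[0,1]^2$, and precompose with the projection onto this square. The resulting map $G_0$ is $O(1)$-Lipschitz. Any convex combination of at most two of the three vectors has norm at least $1/\sqrt5$. Since the projection is nonexpansive, $|G_0(z)-z|\le1/(3M)$ implies that the projection of $z$ lies in a solution square.

Let $G$ be the average of $G_0$ over translations in a square of side $c/M$, where $c$ is small enough that $|G-G_0|\le1/(10M)$. Then $|DG|=O(1)$ and $\operatorname{Lip}(DG)=O(M)$. The map $G$ is piecewise polynomial, and each evaluation uses $O(1)$ values of $b$.

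We may thus take $\gamma=\Theta(1/M)$. By (10), an $\varepsilon$-approximate equilibrium with $\varepsilon$ a sufficiently small multiple of $M^{-2}$ locates a solution square. This proves both parts.

*Part 3.* Take $G(z)=(2+\mathrm i)z/\sqrt{1+|z|^2}$. Then $f(x)=m(|x|)\,x$ with
$$m(t)=(1-\gamma)\psi(t)+\frac{\gamma(2+\mathrm i)}{\sqrt{1+t^2/\varrho^2}} .$$
As $\operatorname{Im}m>0$, the only equilibrium is $x=0$. A step of (2) multiplies $x$ by $1-h_k+h_km(|x|)$. The real part of this factor is at least one when $|x|\le\varrho$, and at least some $c>0$ on the whole simplex, for every $h_k\in(0,1]$. By induction, $|x^k|\ge\min(|x^0|,c\varrho)$ for all $k$. ∎

### B.6 Proof of Proposition 2

Take $f$ from the reduction above, with $\beta=1/100$. Use the state $0$ and states $(t,i,j)$ with $1\le t\le H$ and $i,j\in\{1,2,3\}$. Compute $x(\nu)$ from the law of the last component, counting state $0$ as uniform. Fix a smooth Lipschitz map $F$ of the plane such that $\frac13+F(x)$ is always a probability vector and $F(x)=2x$ for $|x|\le2\beta$.

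Action $i$ leads from $0$ to $(1,i,i)$. From $(t,i,j)$ with $t<H$, the agent moves to $(t+1,i,j')$, where $j'$ has law $\frac13+F(x(\nu))$ for the current population $\nu$. The states $(H,i,j)$ are absorbing, and only they carry a reward, namely
$$\eta\log\frac{\frac13+2^{1-H}f_i(x(\nu))}{q_0(i\mid0)} .$$
Its Lipschitz constant is $O(2^{-H}\eta)$, which is at most $L$ when $\eta\le c\,2^HL$.

The soft best response to $\mu$ chooses $i$ with probability $\frac13+2^{1-H}f_i(x(\mu_H))$. In the induced mean field, the deviation from uniform then doubles $H-1$ times. Hence $x(\Gamma(\mu)_H)=f(x(\mu_H))$. An $\varepsilon$-approximate equilibrium thus gives an $O(\varepsilon)$-approximate fixed point of $f$, and the reduction of Appendix B.5 applies. ∎
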